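# How Much Must the Human Say? Calibrated Teaming Through the Lens of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Nalisnick, Zhang, Qian and Wang showed that combining a calibrated model with a calibrated human's sampled label keeps the model's calibration and loses the human's. We determine how far this can be repaired when the human may send any message and the combiner may use any rule. Suppose a $K$-class team must have calibration error at most $\alpha$ for the model's partition and $\beta$ for the human's. The worst-case message length is $\Theta_K(\alpha^{-(K-2)}\beta^{-1})$ bits when $\alpha\le\beta$, and $\alpha^{-(K-1)}$ up to a logarithmic factor otherwise. With two classes, the model's calibration can be kept exactly at no extra cost. With three or more, keeping it exactly rules out every bounded message length. With many classes, exponentially many bits can be needed to improve appreciably on delegating by coin flip.

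## 1 Introduction

A doctor and a diagnostic model can each be calibrated for the cases they are able to tell apart. We would like their joint forecast to be calibrated for both. Neither member could then find a systematic error in it, and the team would decide at least as well as its better member.

Nalisnick et al. [1] proved that two standard combination methods fall short of this goal. Both can inherit the model's calibration, but under mild conditions both lose the human's. The authors trace the loss to the interface, since the human supplies only a sampled label, and they suggest drawing more labels as one remedy. This leaves open whether a better interface can make the team calibrated for both members, and at what cost.

In this work, we let the human send an arbitrary message and count its bits. Our contributions are as follows.

- We prove that calibration errors $\alpha$ for the model and $\beta$ for the human require $\Omega_K(\alpha^{-(K-2)}/\max\{\alpha,\beta\})$ bits (Theorem 3.1). For $K\ge3$ and $\alpha=0$, no bounded message guarantees any $\beta<1/2$.
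- We construct protocols that match this bound up to a constant when $\alpha\le\beta$ (Theorem 3.4), and up to a logarithm otherwise (Proposition 3.3). Their cost does not depend on the size of either partition. For $K=2$, exact calibration for the model and error $\beta$ for the human take $\Theta(1/\beta)$ bits.
- We construct tasks on which every combination method using at most $2^{cK}$ bits is matched, up to a small constant, by random delegation (Theorem 4.1).

## 2 Background & Related Work

**Notation & Setting.** Labels lie in $[K]=\{1,\dots,K\}$, and forecasts lie in the simplex $\Delta$ with vertices $e_1,\dots,e_K$. We write $\|u-v\|=\frac12\sum_k|u_k-v_k|$ for total variation distance. The model and human have partitions $\Phi_f$ and $\Phi_h$. Let $x$ and $z$ denote the cells of these partitions that contain the example. A *task* is a finitely supported joint distribution of $(x,z,y)$. This covers both shared and separate feature spaces.

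Let $V_N=\Delta\cap\frac1N\mathbb Z^K$. Every $u\in\Delta$ has a *rounding* $v\in V_N$, meaning that $Nv_k\in\{\lfloor Nu_k\rfloor,\lceil Nu_k\rceil\}$ for all $k$. A rounding satisfies $\|u-v\|\le K/(2N)$.

### 2.1 Statistical Calibration

**Definition 2.1. Calibration Errors.** For a possibly randomized team forecast $g\in\Delta$, let
$$\mathrm{CE}_f=\mathbb E\big\|\mathbb E[e_y\mid g,x]-g\big\|,\qquad \mathrm{CE}_h=\mathbb E\big\|\mathbb E[e_y\mid g,z]-g\big\|.$$

These errors vanish exactly when $g$ satisfies generalized calibration [1, Definition 2.2] for $\Phi_f$ and $\Phi_h$, respectively. Equivalently,
$$\mathrm{CE}_f=\sup_a\mathbb E\langle a_x(g),e_y-g\rangle,\qquad \mathrm{CE}_h=\sup_b\mathbb E\langle b_z(g),e_y-g\rangle,\tag{1}$$
where the *tests* $a_x,b_z:\Delta\to[0,1]^K$ are measurable.

Small errors imply good decisions. Take a loss in $[0,1]$ and any decision based on $(g,z)$. By (1), replacing $y$ with a label drawn from $g$ changes its expected loss by at most $\mathrm{CE}_h$. Best-responding to $g$ therefore has risk at most $2\,\mathrm{CE}_h$ above that of the human's best rule. The same argument applies to the model.

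### 2.2 Prior Work on Teaming and Communication

**Teaming.** The closest work is [1], which analyzes the Bayes-optimal combination of a model with one sampled label, and the confusion-matrix method of Kerrigan et al. [2]. Corvelo Benz and Gomez Rodriguez [3] use multicalibration [4] to align a model with a human's confidence. Peng et al. [5] prove a no-free-lunch theorem for deterministic aggregation of calibrated forecasts. Each of these works fixes what the human reports.

**Communication.** Agreement protocols [6–9] bring two parties' beliefs together through repeated exchanges, whereas combination allows one message. Bedaywi et al. [10] design short protocols for a specified utility. Hu et al. [11] bound the length of representations that support multicalibration under every binary labeling. There, a single encoder sees the whole input. To our knowledge, the message length needed for calibration with respect to two privately held partitions has not been determined before.

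**Techniques.** We treat calibration as a game against tests, following defensive forecasting and game-theoretic multicalibration [12, 13]. Farina and Perdomo [14] identify the forecaster's step in this game as an expected variational inequality [15]. Extracting a mixture from cutting planes is also standard [16]. Our lower bounds use the information argument for the index problem [17]. Hiding signs near well-separated forecasts is an idea from multicalibration lower bounds [18, 19]. The main new tool is a multiscale protocol that solves the variational inequality when half of its operator is known only through very noisy estimates.

### 2.3 Assumptions on Human and Model

As in [1, Assumption 2.3], both members are calibrated. Their confidences are $f(x)=\mathbb E[e_y\mid x]$ and $p(z)=\mathbb E[e_y\mid z]$.

**Definition 2.2. Combination Protocol.** A $B$-bit protocol has a shared random seed $\omega$, independent of $(x,z,y)$. The human sends $M=M(z,\omega)\in\{0,1\}^B$, and the combiner outputs $g=g(x,M,\omega)$. Both maps may depend on the task. Let $\mathsf B_K(\alpha,\beta)$ be the least $B$ such that every $K$-class task has a $B$-bit protocol with $\mathrm{CE}_f\le\alpha$ and $\mathrm{CE}_h\le\beta$.

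The combiner sees the model's cell $x$. This is the same as seeing $f(x)$ when $f$ is injective, which is the hypothesis of [1, Proposition 3.1]. All our hard tasks have injective $f$.

## 3 Combination Through the Lens of Communication

We first bound what any protocol can achieve, and then show that the bound is attained.

### 3.1 A Lower Bound for Every Combiner

**Theorem 3.1. Calibration for both members requires long messages.** For $K\ge2$ and $0<\alpha,\beta\le1/32$,
$$\mathsf B_K(\alpha,\beta)\ \ge\ \frac16\left(\frac1{128\alpha}\right)^{K-2}\frac1{128\max\{\alpha,\beta\}}.$$
Moreover, $\mathsf B_K(0,\beta)=\infty$ for every $K\ge3$ and $\beta<1/2$.

See Appendix A for the proof. We pack $n$ parallel segments into the simplex. The model knows which segment contains the label distribution. The human knows, for each segment, which endpoint would be correct. A forecast calibrated for the model reveals the segment, so the human can correct it unless she has already said a good deal about most segments.

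On these tasks $p(z)$ takes only $n+1$ values. The human's exact confidence therefore costs $\lceil\log_2(n+1)\rceil$ bits, and the combiner can simulate any number of sampled labels from it. The task requires $\Omega(n)$ bits.

### 3.2 Protocols That Attain the Bound

Our protocols have the human describe how she would challenge each possible team forecast. In the notation of (1), she describes a test $b_z$.

**Lemma 3.2. Answering one pair of tests suffices.** Fix $\alpha,\beta>0$ and a finite $V\subset\Delta$. A sender holds $b:V\to[0,1]^K$ and a receiver holds $a:V\to[0,1]^K$. Suppose that shared randomness and one $B$-bit message let the receiver output $g\in V$ with
$$\mathbb E\left\langle \frac{a(g)}\alpha+\frac{b(g)}\beta,\ u-g\right\rangle\le1\qquad\text{for all }a,\ b\text{ and }u\in\Delta.\tag{2}$$
Then $\mathsf B_K(\alpha,\beta)\le B$.

*Proof.* Fix a task and consider a zero-sum game. One player mixes over the finitely many deterministic $B$-bit protocols with outputs in $V$. The other picks tests $(a_x),(b_z)$ on $V$ and receives $\mathbb E\langle a_x(g)/\alpha+b_z(g)/\beta,\,e_y-g\rangle$. The payoff is bilinear on a product of polytopes. By (2) with $u=e_y$, every choice of tests has a response with payoff at most $1$. The minimax theorem gives one mixture with payoff at most $1$ against all tests. By (1), it satisfies $\mathrm{CE}_f/\alpha+\mathrm{CE}_h/\beta\le1$. ∎

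**Proposition 3.3. Extra precision for the human costs a logarithm.** For $0<\beta\le\alpha\le1$,
$$\mathsf B_K(\alpha,\beta)\le O\big(K^2\log(K/\beta)\big)\cdot(17/\alpha)^{K-1}.$$

*Proof.* Take $V=V_N$ with $N=\lceil4K/\beta\rceil$, so that rounding moves a point by at most $\beta/8$. Let $\tilde b$ be $b$ rounded down to multiples of $1/N$. The usual volume argument covers $\Delta$ with at most $(17/\alpha)^{K-1}$ balls of radius $\alpha/8$.

Let $P$ be the intersection of one ball with $\Delta$. As $v$ ranges over the roundings of points of $P$, the convex sets
$$\{u\in P:\langle\tilde b(v),u-v\rangle>\beta/8\}$$
have empty intersection. By Helly's theorem in dimension $K-1$, at most $K$ of them already do. For each $P$, the sender transmits those pairs $(v,\tilde b(v))$, using $2K\lceil\log_2(N+1)\rceil$ bits per pair.

Every $u\in\Delta$ now has a transmitted $v$ with $\|u-v\|\le3\alpha/8$ and $\langle\tilde b(v),u-v\rangle\le\beta/8$. Hence $\langle a(v)/\alpha+\tilde b(v)/\beta,u-v\rangle\le1/2$. By minimax, some distribution on the transmitted points achieves $1/2$ for all $u$ at once, and the receiver samples from it. Replacing $\tilde b$ by $b$ adds at most $1/(N\beta)\le1/8$, so (2) holds. ∎

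At $\alpha=\beta=\epsilon$, the cost is thus $(\Theta(1/\epsilon))^{K-1}$ with absolute constants in the base, up to a factor $K^2\log(K/\epsilon)$. The positive results of [1] keep the model's calibration exactly, so the regime that extends them is $\alpha\ll\beta$. There our bound is tight.

**Theorem 3.4. The lower bound is attained.** For each $K\ge2$ there is a constant $C_K$ such that, for $0<\alpha\le\beta\le1$,
$$\mathsf B_K(\alpha,\beta)\le C_K\,\alpha^{-(K-2)}\beta^{-1}.$$
In addition, $\mathsf B_2(0,\beta)\le C_2/\beta$.

See Appendix B for the proof. The difficulty is that the forecast grid has order $\alpha^{-(K-1)}$ points, so the human can afford only about $\alpha/\beta$ bits per point. She sends unbiased estimates of her test whose noise grows at finer scales. The combiner searches through nested cubes. Each cube it enters gives it more ability to offset noise, at the same rate as the noise grows. Finally, Cramer's rule supplies mixing weights that cancel the remaining noise exactly in expectation.

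**Two Classes Versus Three.** For binary labels, the exact guarantee of [1, Proposition 3.1] can be kept while the human's error is made arbitrarily small. To do this with bounded messages, the forecast must conceal the model's output, so condition (4) of [1, Theorem 3.2] has to fail (see the end of Appendix A). With three classes, concealment can be impossible. The model may know the probability of a class about which the human has no information. Exact calibration then forces the team to publish that probability, which identifies the model's cell.

## 4 Delegation Through the Lens of Communication

We now compare combination with the simplest form of delegation. A *coin-flip rejector* outputs $p(z)$ with probability $\lambda$ and $f(x)$ otherwise. By (1), both errors are convex under mixing protocols. Hence, on every task,
$$\mathrm{CE}_f\le\lambda,\qquad \mathrm{CE}_h\le1-\lambda.$$
Rounding $p(z)$ implements this rejector with $O(K\log(K/\eta))$ bits and additional error $\eta$. Although it never inspects the example, improving on it can be exponentially expensive.

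**Theorem 4.1. Short messages cannot beat a coin flip.** For every $\eta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $K$, some $K$-class task forces
$$\mathrm{CE}_f+\mathrm{CE}_h\ge1-\eta$$
for every protocol with at most $2^{cK}$ bits. This holds even if the combiner also receives the exact confidence $p(z)$.

See Appendix C for the proof. Given any such protocol, the coin flip with $\lambda=\mathrm{CE}_f$ does at least as well for the model and at most $\eta$ worse for the human. The theorem also covers learned rejectors that choose between $f(x)$ and $p(z)$ using $x$ and a short message, since these are protocols.

## 5 Discussion, Limitations, Future Work

In [1], the model's calibration is easy to keep and the human's is lost. When both are required and $K\ge3$, the model's becomes the expensive one. For fixed $\alpha$, reducing $\beta$ below $\alpha$ costs at most a logarithmic factor. For fixed $\beta$, reducing $\alpha$ costs a factor $\alpha^{-(K-2)}$.

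**Limitations.** Our bounds concern the worst case. In the hard tasks $x$ and $z$ are independent, but they are not independent given the label. The upper bounds assume a known task and a human who can compute an arbitrary message. They establish tightness and are not proposed as practical interfaces. Calibration is averaged over the protocol's randomness, as it is over the sampled label in [1], and need not hold conditionally on the seed or message. A logarithmic gap remains when $\beta\ll\alpha$, and we have not optimized $C_K$.

**Future Work.** It remains to determine the cost for deterministic protocols. Weaker targets, such as confidence calibration, may also avoid the exponential dependence on $K$.

## A Proof of Theorem 3.1

Both lower bounds use the following standard estimate.

**Lemma A.1. A short message says little about a random coordinate.** Let $z=(z_1,\dots,z_n)$ have independent coordinates. Let $x$ be uniform on $[n]$ and independent of $z$. Every $B$-bit protocol satisfies
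$$\mathbb E\big\|\mathbb P(z_x\in\cdot\mid g,x)-\mathbb P(z_x\in\cdot\mid x)\big\|\le\zeta:=\sqrt{\frac{B\ln2}{2n}}.$$

*Proof.* Given $x$, the forecast is a function of $(M,\omega)$, and $(z,M,\omega)$ is independent of $x$. Measuring information in nats,
$$I(z_x;g\mid x)\le\frac1n\sum_iI(z_i;M,\omega)\le\frac1nI(z;M,\omega)\le\frac{B\ln2}n.$$
Apply Pinsker's and Jensen's inequalities. ∎

**Segment tasks.** Choose $\delta>0$ and distinct points $f(1),\dots,f(n)$ such that the segments
$$I_i=\{f(i)+t(e_1-e_2):|t|\le\delta\}$$
lie in $\Delta$. Let $x\in[n]$ and $z\in\{\pm1\}^n$ be independent and uniform. Draw $y$ from $f(x)+\delta z_x(e_1-e_2)$. The model's confidence is then $f(x)$, and $p(z)$ depends only on $\sum_i z_i$.

For any protocol, put $m=\mathbb E[z_x\mid g,x]$. Then
$$\bar q:=\mathbb E[e_y\mid g,x]=f(x)+\delta m(e_1-e_2)\in I_x.$$
We have $\mathbb E\|\bar q-g\|=\mathrm{CE}_f$, and Lemma A.1 gives $\mathbb E|m|\le2\zeta$.

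Let $\hat x\in[n]$ be any function of $g$. The sign $z_{\hat x}$ is a function of $(g,z)$, and total variation dominates the difference in any one coordinate. Therefore
$$\mathrm{CE}_h\ge\mathbb E\big[z_{\hat x}(\mathbf 1\{y=1\}-g_1)\big]=\mathbb E\big[z_{\hat x}(\delta z_x-\delta m+\bar q_1-g_1)\big].$$
Bounding the terms separately gives
$$\mathrm{CE}_f+\mathrm{CE}_h\ge\delta\big(1-2\,\mathbb P(\hat x\ne x)-2\zeta\big).\tag{3}$$

**Packing the segments.** Increasing $\beta$ cannot increase $\mathsf B_K$, so assume $\alpha\le\beta$. Set $\delta=8\beta$.

Choose the first coordinate of $f$ among the numbers $8\beta+32\beta i$, for integers $i\ge0$ with $32\beta i+16\beta\le1/2$. There are $\lfloor1/(64\beta)+1/2\rfloor\ge1/(128\beta)$ choices.

Choose $(f_3,\dots,f_K)$ from a maximal subset of $\{t\in\mathbb R_{\ge0}^{K-2}:\sum_k t_k\le1/2\}$ with pairwise $\ell_1$ distances at least $32\alpha$. The $\ell_1$ balls of radius $32\alpha$ around these points cover the region. Comparing volumes gives at least $(128\alpha)^{-(K-2)}$ choices. For $K=2$ there is one, empty, choice.

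Let $f_2$ be the remaining mass. Taking all combinations gives
$$n\ge(128\alpha)^{-(K-2)}(128\beta)^{-1}$$
segments in $\Delta$, at pairwise total variation distance at least $16\alpha$.

Suppose $\mathrm{CE}_f\le\alpha$ and $\mathrm{CE}_h\le\beta$. Let $\hat x$ index a segment nearest to $g$. If $\hat x\ne x$, then $\|g-\bar q\|\ge8\alpha$. Markov's inequality gives $\mathbb P(\hat x\ne x)\le1/8$. Now (3) yields $2\beta\ge8\beta(3/4-2\zeta)$, so $\zeta\ge1/4$. Hence $B\ge n/(8\ln2)\ge n/6$.

**Exact calibration for the model.** Let $K\ge3$ and $\beta<\delta<1/2$. Take distinct $t_1,\dots,t_n\in[0,1-2\delta]$ and set
$$f(i)=\big((1-t_i)/2,\ (1-t_i)/2,\ t_i,\ 0,\dots,0\big).$$
If $\mathrm{CE}_f=0$, then $g_3=t_x$ almost surely, so we can take $\hat x=x$. For fixed $B$ and large $n$, (3) gives $\mathrm{CE}_h>\beta$. ∎

For $K=2$, take distinct values $f_1(i)\in[\delta,1-\delta]$. If $g$ determines $f(x)$, we can again take $\hat x=x$. For fixed $B$, the right side of (3) then tends to $\delta$ as $n\to\infty$. This justifies the concealment claim in Section 3.2.

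## B Proof of Theorem 3.4

We first record an unbiased compression scheme that can spend much less than one bit per number. It is a weighted version of the classical majority random access code [20].

**Lemma B.1. Unbiased sketches.** Fix tolerances $\rho_1,\dots,\rho_n>0$. With shared randomness, any $t\in[0,1]^n$ can be encoded in a message of fixed length
$$O\Big(1+\sum_i\log(1+\rho_i^{-2})\Big)$$
so that the decoded values satisfy $\mathbb E\hat t_i=t_i$ and, surely, $|\hat t_i-t_i|\le\rho_i$.

*Proof.* If $\rho_i<16$, round $t_i$ without bias to an adjacent multiple of $1/\lceil1/\rho_i\rceil$. This costs $O(\log(1+\rho_i^{-2}))$ bits.

For the other indices put $\theta_i=4/\rho_i\le1/4$. Group them greedily into blocks with $\sum\theta_i^2\le1/8$. Every block but the last has sum above $1/16$, so there are at most $1+256\sum\rho_i^{-2}$ blocks. We send one bit per block, which is within the budget.

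Within a block, the sender draws independent signs $r_i$ with means $t_i$. Let $\xi_i$ be independent shared uniform signs, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. She sends a sign $\sigma$ with conditional mean $\operatorname{clip}(\sum_l\theta_l\xi_lr_l)$. Given $r$, the products $\xi_lr_l$ are independent uniform signs. Thus
$$\mathbb E[\sigma\xi_i\mid r]=\kappa_ir_i,\qquad \kappa_i=\tfrac12\mathbb E\big[\operatorname{clip}(Y_i+\theta_i)-\operatorname{clip}(Y_i-\theta_i)\big],$$
where $Y_i=\sum_{l\ne i}\theta_l\xi_l$. Chebyshev's inequality gives $\mathbb P(|Y_i|\le1/2)\ge1/2$, so $\kappa_i\ge\theta_i/2=2/\rho_i$. The estimate $\hat t_i=\sigma\xi_i/\kappa_i$ is unbiased and has error at most $\rho_i/2+1\le\rho_i$. ∎

**Setup.** Write $\operatorname{adj}$ for the adjugate and $\mathbf 1$ for the all-ones vector. By continuity, fix $\Gamma=\Gamma(K)\ge2$ such that every $K\times K$ matrix $T$ that is entrywise within $4/\Gamma$ of the identity satisfies
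$$\operatorname{adj}(T)\mathbf 1\in[7/8,9/8]^K.\tag{4}$$
Put $\Lambda=\beta/\alpha\ge1$ and $\epsilon=\beta/(7\Gamma K)$. Let $N=2^J$ be the least power of two that is at least $\Lambda/\epsilon=7\Gamma K/\alpha$, and let $V=V_N$. Given $a,b$ as in Lemma 3.2, put $s=\Lambda a+b$. We must ensure that $\mathbb E\langle s(g),u-g\rangle\le\beta$ for every $u\in\Delta$.

For each $\eta\in[\epsilon,1]$, we construct an *attempt* that uses $O_K(N^{K-2}/\eta)$ bits. It fails with probability at most $1/4$ and otherwise outputs some $g\in V$. For every $u\in\Delta$ it satisfies
$$\mathbb E\big[\mathbf 1\{\text{success}\}\,\langle s(g),u-g\rangle\big]\le3\gamma,\qquad\gamma:=\Gamma K\eta.\tag{5}$$

**Step 1: The message.** For $1\le j\le J$, define the *walls*
$$W_j=\{v\in V: v_k\in2^{-j}\mathbb Z\text{ for some }k\}.$$
They are nested, $W_J=V$, and $|W_j|\le K(2^j+1)(N+1)^{K-2}$.

Apply Lemma B.1 to all coordinates of all the $b(v)$. Use tolerance $\eta2^j$ at $v$, where $j$ is the least index with $v\in W_j$. Writing $\rho_j=\eta2^j$, the length is
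$$O_K\Big(1+\frac{N^{K-2}}\eta\sum_j\rho_j\log(1+\rho_j^{-2})\Big)=O_K(N^{K-2}/\eta).$$
The sum is bounded because $\rho\log(1+\rho^{-2})=O(\min\{\sqrt\rho,1/\rho\})$ and the $\rho_j$ form a geometric sequence.

The sender transmits $K+1$ independent sketches $\hat b^{(0)},\dots,\hat b^{(K)}$. Let $\tilde b$ be $\hat b^{(0)}$ clipped to $[0,1]$ in each coordinate. Each of these estimates, including $\tilde b$, is entrywise within $\eta2^j$ of $b$ on $W_j$. Put $\tilde s=\Lambda a+\tilde b\in[0,2\Lambda]^K$. If $v$ is a rounding of $u$, then
$$\langle\tilde s(v),u-v\rangle\le2\Lambda\cdot\frac K{2N}\le K\eta\le\gamma/2.\tag{6}$$

**Step 2: A nested search.** A *level-$j$ cell* is the intersection of $\Delta$ with a closed dyadic cube of side $2^{-j}$. Its diameter is at most $K2^{-j-1}$. For $j\le J$, it contains the roundings of its points.

Start with $U_0=Q_0=\Delta$ and $S_0=\varnothing$. Given a level-$(j-1)$ cell $Q_{j-1}\supseteq U_{j-1}$, the receiver defines
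$$S_j=S_{j-1}\cup(W_j\cap Q_{j-1}),\qquad F_j(u)=\min_{v\in S_j}\langle\tilde s(v),u-v\rangle,\qquad U_j=\{u\in\Delta:F_j(u)>\gamma\}.$$
The function $F_j$ is concave, so $U_j$ is a convex subset of $U_{j-1}$. Rounding preserves any coordinate in $2^{-j}\mathbb Z$, so (6) gives
$$F_j(u)\le\gamma/2\quad\text{whenever }u\in Q_{j-1}\text{ has a coordinate in }2^{-j}\mathbb Z.\tag{7}$$

If $U_j$ is empty, the search stops. Otherwise, convexity and (7) place $U_j$ inside a single open dyadic cube of side $2^{-j}$. Its closure defines a cell $Q_j$ with $U_j\subseteq Q_j\subseteq Q_{j-1}$, and the search continues. It stops by level $J$, because every point of $Q_{J-1}$ has a rounding in $S_J$.

**Step 3: The stopping function decays linearly.** Let $j$ be the stopping level and choose $c\in U_{j-1}$. Put $D=K2^{-j}$, which bounds the diameter of $Q_{j-1}$. Put $R=\gamma/(2D)=\Gamma\eta2^{j-1}$. We claim that
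$$F_j(u)\le2\gamma-R\|u-c\|\qquad\text{for all }u\in\Delta.\tag{8}$$

If $\|u-c\|\le D$, this follows from $F_j\le\gamma$. Otherwise $u\notin Q_{j-1}$, so $j\ge2$. Let $u'=(1-\tau)c+\tau u$ be the last point of $Q_{j-1}$ on the segment from $c$ to $u$. By (7) at level $j-1$, we have $F_{j-1}(u')\le\gamma/2$. Since $F_{j-1}(c)>\gamma$, we have $0<\tau\le D/\|u-c\|$. Concavity gives $\gamma/2\ge(1-\tau)\gamma+\tau F_{j-1}(u)$. Hence
$$F_j(u)\le F_{j-1}(u)\le\gamma-\frac\gamma{2\tau}\le\gamma-R\|u-c\|,$$
which proves (8).

**Step 4: One mixture for each direction.** For each $k\in[K]$, (8) implies $F_j(u)\le2\gamma+R\langle e_k,u-c\rangle$. By minimax, the receiver can choose a distribution $w_k$ on $S_j$ such that
$$\sum_vw_k(v)\langle\tilde s(v),u-v\rangle\le2\gamma+R\langle e_k,u-c\rangle\qquad\text{for all }u\in\Delta.$$

Let $d=b-\tilde b=s-\tilde s$. Each $v\in S_j$ lies in $W_i\cap Q_{i-1}$ for some $i\le j$, and $c\in Q_{i-1}$. Therefore
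$$\langle d(v),c-v\rangle\le2\cdot\eta2^i\cdot K2^{-i}\le\gamma.$$
Splitting $u-v=(u-c)+(c-v)$ in the error term gives
$$\sum_vw_k(v)\langle s(v),u-v\rangle\le3\gamma+R\langle t_k,u-c\rangle,\qquad t_k:=e_k+\frac1R\sum_vw_k(v)d(v).\tag{9}$$

**Step 5: Exact cancellation.** Steps 2–4 used only $\hat b^{(0)}$. Condition on it. The receiver does not know $t_k$, but can compute
$$\hat t_k=e_k+\frac1R\sum_vw_k(v)\big(\hat b^{(k)}(v)-\tilde b(v)\big).$$
These $K$ vectors are independent, and $\mathbb E\hat t_k=t_k$. Each $\hat t_k$ is entrywise within $2\eta2^j/R=4/\Gamma$ of $e_k$.

Let $T$ and $\hat T$ have columns $t_k$ and $\hat t_k$. Set $\lambda=\operatorname{adj}(T)\mathbf 1$ and $\hat\lambda=\operatorname{adj}(\hat T)\mathbf 1$. The entry $\hat\lambda_k$ is the determinant of $\hat T$ with column $k$ replaced by $\mathbf 1$. It is multilinear in independent columns, so $\mathbb E\hat\lambda=\lambda$. By (4), both vectors lie in $[7/8,9/8]^K$.

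The receiver selects index $k$ with probability $8\hat\lambda_k/(9K)$ and outputs $g\sim w_k$. With the remaining probability, which is at most $2/9$, the attempt fails. Averaging over the last $K$ sketches, index $k$ is selected with probability $8\lambda_k/(9K)$. By (9), the conditional expectation in (5) is at most
$$3\gamma+\frac{8R}{9K}\langle T\lambda,u-c\rangle.$$
The second term is zero, because $T\lambda=\det(T)\mathbf 1$ and $\langle\mathbf 1,u-c\rangle=0$. This proves (5).

**Step 6: Handling failure.** Run independent attempts with $\eta=2^i\epsilon$ for $0\le i<\lceil\log_2(1/\epsilon)\rceil$. All their sketches go into one message, of length
$$O_K(N^{K-2}/\epsilon)=O_K(\alpha^{-(K-2)}\beta^{-1}).$$
The receiver uses the first successful attempt. Attempt $i$ is reached with probability at most $4^{-i}$, independently of its own randomness.

All attempts fail with probability at most $\epsilon^2$. In that case the receiver ignores $b$. Rounding and minimax give a distribution on $V$ with $\mathbb E\langle\Lambda a(g),u-g\rangle\le K\epsilon\le1$ for all $u$. Under this distribution, $\mathbb E\langle s(g),u-g\rangle\le2$. Altogether,
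$$\mathbb E\langle s(g),u-g\rangle\le\sum_{i\ge0}4^{-i}\cdot3\Gamma K2^i\epsilon+2\epsilon^2\le7\Gamma K\epsilon=\beta.$$
Lemma 3.2 now gives the bound for $\alpha>0$.

**Step 7: Exact calibration with two classes.** Fix a binary task and let $B=\lfloor C_2/\beta\rfloor$. A deterministic $B$-bit protocol consists of one of finitely many encoders and a finite table of points of $\Delta$. These protocols form a compact metric space, and a randomized protocol is a probability measure on it.

Take protocols with $\mathrm{CE}_h\le\beta$ and $\mathrm{CE}_f\to0$, and pass to a weakly convergent subsequence. Continuous tests suffice in (1), since they are dense in $L^1$ of any finite measure on $\Delta$. Each error is therefore a supremum of weakly continuous functionals, and so is lower semicontinuous. The limit protocol has $\mathrm{CE}_f=0$ and $\mathrm{CE}_h\le\beta$. ∎

## C Proof of Theorem 4.1

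**The task.** Let $m=\lceil8/\eta\rceil$, $L=\lfloor K/m^2\rfloor$ and $n=\lfloor e^{L/(6m^2)}\rfloor$. Take $L$ disjoint blocks of $m^2$ labels, and form a random set by choosing one label uniformly from each block. By a Chernoff bound, two independent such sets share at least $2L/m^2$ labels with probability at most $e^{-L/(3m^2)}$. A union bound therefore gives sets $A_1,\dots,A_n$ of size $L$ whose pairwise intersections have size below $2L/m^2$.

Let $x$ be uniform on $[n]$. Independently, draw each $z_i$ uniformly from $A_i$, and set $y=z_x$. Then $f(x)$ is uniform on $A_x$. For a $B$-bit protocol, put $\bar q=\mathbb E[e_y\mid g,x]$. Lemma A.1 gives $\mathbb E\|\bar q-f(x)\|\le\zeta$.

**A forecast overlaps few of the sets.** Define
$$\mathcal L(g)=\{i:\|g-f(i)\|\le1-2/m\}.$$
Let $\nu$ be the measure on labels with $\nu_k=\min\{g_k,1/L\}$. Its total mass is at most $1$. It satisfies $\nu(A_i)=1-\|g-f(i)\|$, and $\nu(A_i\cap A_{i'})\le2/m^2$ for $i\ne i'$. If $\mathcal L(g)$ contained $m$ indices, the union of their sets would have $\nu$-mass at least
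$$m\cdot\frac2m-\binom m2\frac2{m^2}>1.$$
Hence $|\mathcal L(g)|<m$. Write $\pi=\mathbb P(x\in\mathcal L(g))$.

**The model's error.** By the triangle inequality,
$$\mathrm{CE}_f\ge\mathbb E\|g-f(x)\|-\zeta\ge1-\pi-2/m-\zeta.\tag{10}$$

**The human's error.** Let $H(g)=\{k:g_k>L^{-1/2}\}$, so that $|H(g)|\le\sqrt L$. Then
$$\mathbb P(y\in H(g))=\mathbb E\,\bar q(H(g))\le L^{-1/2}+\zeta.$$
As the test in (1), use the indicator of
$$S(g,z)=\{z_i:i\in\mathcal L(g)\}\setminus H(g).$$
The forecast gives this set mass at most $m/\sqrt L$. The label belongs to it whenever $x\in\mathcal L(g)$ and $y\notin H(g)$. Therefore
$$\mathrm{CE}_h\ge\pi-(m+1)/\sqrt L-\zeta.\tag{11}$$

**Conclusion.** Adding (10) and (11) gives
$$\mathrm{CE}_f+\mathrm{CE}_h\ge1-\frac2m-\frac{m+1}{\sqrt L}-2\zeta.$$
The confidence $p(z)=\frac1n\sum_ie_{z_i}$ can be appended exactly to the message using $K\lceil\log_2(n+1)\rceil=O(K^2)$ bits. Take $c=1/(12m^4)$ and $B\le2^{cK}+O(K^2)$. As $K\to\infty$, we have $L\to\infty$ and $B/n\to0$, so the last two terms vanish. Since $2/m\le\eta/4$, the sum of the errors is at least $1-\eta$ for all sufficiently large $K$. ∎
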